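# THE ATTAINABLE ACCURACY OF THE OPTIMAL Q-OR KRYLOV METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meurant's optimal Q-OR method reproduces the GMRES residual norms with a non-orthogonal basis. It is often more accurate than GMRES in experiments, and its stability was left open. We show how large this advantage can be and what limits it. For a normal matrix $A$ and without stagnation, multiplication by $A$ reduces the sine of the angle between any basis vector but the last and the span of the others by at most a factor $\sqrt2$. This constant is sharp and does not depend on the condition number $\kappa$. A version for arbitrary matrices gives a rounding error bound in which the usual term $u\|A\|\|x\|$ is replaced by terms that do not involve the diagonal of $A$. The bound assumes that the computed quantities show no stagnation and that $u\kappa$ is small, and it contains polynomial factors in the dimension and the stagnation parameter. For every strictly decreasing convergence curve we construct systems, with $\kappa$ up to order $1/u$, on which Q-OR attains a residual of order $u$. On these systems GMRES stays at order $u\kappa$ if it forms its iterate from a stored Arnoldi basis in working precision, without fused multiply-add. Further examples show that neither nonnormality nor stagnation can be ignored.

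**Key words.** linear systems, Q-OR algorithm, GMRES, attainable accuracy, normal matrices

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

We study the accuracy with which Krylov methods solve $Ax=b$ in floating point arithmetic. The matrix $A$ is real and nonsingular of order $n$, $\|b\|=1$, and the initial guess is zero. Norms are Euclidean, $u$ is the unit roundoff, and $\kappa=\|A\|\|A^{-1}\|$.

GMRES [9] is backward stable with Householder reflections [1] and with modified Gram-Schmidt orthogonalization [8]. It therefore reaches a residual of order $u\|A\|\|x\|$, which can be as large as $u\kappa$. Meurant [7] constructed a quasi-orthogonal residual (Q-OR) method with the same residual norms in exact arithmetic. His implementation, Q-OR-optinv, solves normal equations with a non-orthogonal basis. Nevertheless, in several of his experiments it was more accurate than every variant of GMRES tested, once by a factor of six or more. He left the study of its stability open.

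The closest earlier analysis is that of Jiránek, Rozložník, and Gutknecht [6]. They bounded the condition number of the normalized GMRES residuals, which form Meurant's basis up to signs. They also proved that GCR and residual-based simpler GMRES are backward stable when the residual norms decrease steadily. These algorithms differ from Q-OR-optinv. Moreover, normwise bounds of this type contain $\|A\|\|x\|$, so they cannot explain an accuracy better than that of a backward stable method.

The purpose of this paper is to go below that level. We measure the departure from normality by

$$d(A)=\max_{\|z\|=1}\big(\|A^Tz\|-\|Az\|\big).$$

Since $AA^T-A^TA$ has trace zero, $d(A)\ge0$, with equality exactly when $A$ is normal. Clearly, $d(A+E)\le d(A)+2\|E\|$. To describe the errors in products with $A$, let $\gamma\ge1$ and $\omega\ge0$ satisfy

$$\|\,|A||z|\,\|\le\gamma\|Az\|+\omega\|z\|\qquad\text{for all }z. \tag{1.1}$$

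Suppose that $u\kappa$ is small and that the computed reduction factors stay below $\sqrt{1-c^2}$, in the sense made precise in Theorem 4.4. We prove that the true and the computed residual norms differ by at most

$$p(n)\,\frac{u}{c^2}\Big(\gamma+\big(\gamma\,d(A)+\omega\big)\max_j\|x_j\|\Big), \tag{1.2}$$

where $p$ is a polynomial. For diagonal matrices this is independent of $\kappa$. Estimating such a gap by summing local errors is a standard technique [3, 4]. The new ingredient is an inequality that excludes cancellation among the vectors $Av_j$, where the $v_j$ are the basis vectors.

The paper is organized as follows. Section 2 recalls the method. Section 3 proves the inequality and shows that its constant is sharp for normal matrices. Section 4 contains the rounding error analysis. Section 5 shows that the gain over GMRES can be of order $\kappa$ and examines the limits of (1.2). All comparisons concern a single run, without restarting or iterative refinement.

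## 2. The optimal Q-OR method.

Let $V_j=[v_1,\dots,v_j]$. Let $H_j$ and $\underline H_j$ be the $j\times j$ and $(j+1)\times j$ Hessenberg matrices with entries $h_{i,l}$. The following is Algorithm 1 of [7].

ALGORITHM 1 (Q-OR-optinv). Set $v_1=b/\|b\|$ and $\tilde L_1=1$. For $j=1,2,\dots$

1. If $j>1$, set $\ell=\tilde L_{j-1}(V_{j-1}^Tv_j)$ and $\lambda=\sqrt{1-\ell^T\ell}$. Append the row $[-\ell^T\tilde L_{j-1},\,1]/\lambda$ to $\tilde L_{j-1}$ to obtain the lower triangular matrix $\tilde L_j$. (If $\ell^T\ell\ge1$, use $\lambda=\|v_j-V_{j-1}\tilde L_{j-1}^T\ell\|$.)
2. Set $w_j=Av_j$, $\ell_A=\tilde L_j(V_j^Tw_j)$, and $\tilde h=\tilde L_j^T\ell_A$.
3. Set $\alpha=w_j^Tw_j-\ell_A^T\ell_A$, $\beta_j=\alpha/(v_j^Tw_j)$, and $h_{1:j,j}=\tilde h+\beta_je_j$.
4. Set $\tilde v=w_j-V_jh_{1:j,j}$, $\eta_j=h_{j+1,j}=\|\tilde v\|$, and $v_{j+1}=\tilde v/\eta_j$.
5. Solve $H_jy^{(j)}=e_1$ with Givens rotations and set $x_j=V_jy^{(j)}$.

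Assume for now that the arithmetic is exact and that GMRES does not stagnate. Its residual norms are then $\rho_j=\eta_j|y^{(j)}_j|$. Put

$$s_j=-\beta_j/\eta_j,\qquad c_j=\sqrt{1-s_j^2},\qquad s_0=0,\quad c_0=1.$$

By [7, Section 4], $|s_j|=\rho_j/\rho_{j-1}$, and there are orthonormal vectors $q_j$ such that

$$v_1=q_1,\qquad v_{j+1}=s_jv_j+c_jq_{j+1},\qquad j<k. \tag{2.1}$$

This is the classical relation between minimal and orthogonal residuals; see [2]. With $\mathcal K_j=\operatorname{span}\{q_1,\dots,q_j\}$ and $\mathcal L_j=\mathcal K_{j+1}\cap v_{j+1}^\perp$, we also have

$$A\mathcal K_j\subset\mathcal L_j,\qquad j<k. \tag{2.2}$$

We need three consequences of (2.1) with $|s_j|<1$.

First, for $i>j$ the projection of $v_i$ onto $\mathcal K_{j+1}$ is a multiple of $v_{j+1}$. Hence $v_i\perp\mathcal L_j$, and the spaces $\mathcal L_j$ are nested.

Second, $[q_1,\dots,q_k]$ is $V_k$ times a bidiagonal matrix with entries $1/c_j$ and $-s_j/c_j$. Therefore

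$$\sigma_{\min}(V_k)\ge c/2\qquad\text{if }c_j\ge c\text{ for all }j<k. \tag{2.3}$$

Third, for $j<k$ the vector

$$g_j=\frac{q_j}{c_{j-1}}-\frac{s_j}{c_j}\,q_{j+1}\in\mathcal L_j,\qquad \|g_j\|^2=\frac{s_{j-1}^2}{c_{j-1}^2}+\frac1{c_j^2}, \tag{2.4}$$

satisfies $g_j^Tv_i=\delta_{ij}$. Thus $1/\|g_j\|$ is the sine of the angle between $v_j$ and the span of the other basis vectors.

## 3. Mathematical properties of the image of the basis.

In general $AV_k$ is as ill conditioned as $A$. We now show that, for a normal matrix, this is due only to the lengths of its columns. Only (2.1) and (2.2) are assumed in this section, and $A$ may be singular.

THEOREM 3.1. *Let $z=V_ky$ and $1\le j<k$. Then*

$$|y_j|\,\|Av_j\|\le3\Big(\frac1{c_{j-1}}+\frac1{c_j}\Big)\big(\|Az\|+j\,d(A)\|z\|\big). \tag{3.1}$$

*If $A$ is normal, then*

$$|y_j|\,\|Av_j\|\le\sqrt2\,\|g_j\|\,\|Az\|. \tag{3.2}$$

*Proof.* Fix $\mu>0$ and put $\|t\|_\mu^2=\|At\|^2+\mu^2\|t\|^2$ and $\chi=1+d(A)/\mu$. The triangle inequality in $\mathbb R^2$ gives

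$$\|A^Tt\|^2+\mu^2\|t\|^2\le\chi^2\|t\|_\mu^2. \tag{3.3}$$

Let $Q=[q_1,\dots,q_j]$ and $v=Q^Tv_j$. Let the $j$ columns of $Z$ be an orthonormal basis of $\mathcal L_j$. By (2.2), $AQ=ZB$ for a square matrix $B$. The matrix $X=Z^TQ$ satisfies

$$X^TX=Q^T(I-v_{j+1}v_{j+1}^T)Q=I-s_j^2vv^T.$$

Hence $(\det X)^2=c_j^2$ and $\|Xv\|=c_j$. Define the positive definite matrices

$$N=B^TB+\mu^2I,\qquad M=X^T(BB^T+\mu^2I)X.$$

We have $t^TNt=\|Qt\|_\mu^2$ and $B^TX=Q^TA^TQ$, so (3.3) gives $M\preceq\chi^2N$. Since $B$ is square, we also have

$$\det M=c_j^2\det N.$$

The determinants give a reverse inequality. Every eigenvalue of $M^{-1}N$ is at least $\chi^{-2}$, and their product is $c_j^{-2}$. The same argument applies to the leading submatrices $M'$, $N'$ of order $j-1$. With $a=\det N'/\det M'$ (and $a=1$ if $j=1$), we obtain

$$N\preceq\chi^{2(j-1)}c_j^{-2}M,\qquad N'\preceq\chi^{2(j-1)}a\,M'. \tag{3.4}$$

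Next we bound $a$. Put $m=e_j^TM^{-1}e_j$. By Cramer's rule, $a=e_j^TN^{-1}e_j/(c_j^2m)$. The vector $\zeta=Xv/c_j$ has unit norm. Since $v_j\perp A\mathcal K_{j-1}$, we have $B^T\zeta=Q^TA^Tv_j/c_j=re_j$ for some real $r$. Therefore

$$v^TMv=c_j^2(r^2+\mu^2),\qquad N\succeq(r^2+\mu^2)e_je_j^T.$$

The second relation gives $e_j^TN^{-1}e_j\le1/(r^2+\mu^2)$. Consequently, $a\,m\,v^TMv\le1$.

Write $v=v'+v''$ with $v''=(c_{j-1}/m)M^{-1}e_j$. Since $e_j^Tv=c_{j-1}$, the last entry of $v'$ is zero, and $v'$ is $M$-orthogonal to $v''$. Thus

$$v''^TMv''=c_{j-1}^2/m,\qquad a\,m\,v'^TMv'\le1-ac_{j-1}^2.$$

Applying the two inequalities in (3.4) to $v''$ and $v'$, respectively, we find

$$\|v_j\|_\mu\le\frac{\chi^{j-1}}{\sqrt m}\Big(\sqrt{1-ac_{j-1}^2}+\frac{c_{j-1}}{c_j}\Big). \tag{3.5}$$

It remains to estimate $y_j$. Put $t=M^{-1}e_j$ and $f=Z(BB^T+\mu^2I)Xt$. Then $f\in\mathcal L_j$ and $Q^Tf=e_j$. Hence $f$ is orthogonal to every $v_i$ with $i\ne j$, and $f^Tz=c_{j-1}y_j$. Moreover,

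$$f=A(QB^TXt)+\mu(\mu ZXt),\qquad\|QB^TXt\|^2+\|\mu ZXt\|^2=t^TMt=m.$$

The Cauchy-Schwarz inequality and (3.3) give $c_{j-1}|y_j|\le\sqrt m\,\chi\|z\|_\mu$. Together with (3.5), this yields

$$|y_j|\,\|v_j\|_\mu\le\chi^j\Bigg(\frac{\sqrt{1-ac_{j-1}^2}}{c_{j-1}}+\frac1{c_j}\Bigg)\|z\|_\mu .$$

If $d(A)>0$, choose $\mu=j\,d(A)$. Then $\chi^j<3$, and (3.1) follows. If $d(A)=0$, then $\chi=1$ and $a\ge1$. The factor in parentheses is then at most $|s_{j-1}|/c_{j-1}+1/c_j\le\sqrt2\|g_j\|$. Letting $\mu\to0$ proves (3.2), and also (3.1) in this case. ∎

For nonsingular normal $A$, (3.2) says that the sine of the angle between $Av_j$ and the span of the other $Av_i$ is at least $1/\sqrt2$ times the corresponding sine for $v_j$.

PROPOSITION 3.2. *The constant $\sqrt2$ in (3.2) cannot be lowered, even for $n=k=3$.*

*Proof.* Fix $t>0$ and put $\varrho=\sqrt{1+t^2}$. Suppose that the symmetric Toeplitz matrix with first row $(1,a_1,a_2)$ is positive definite. It is then the Gram matrix of three vectors $b,b',b''\in\mathbb R^3$, and there is an orthogonal matrix $U$ with $Ub=b'$ and $Ub'=b''$. The matrix $A=tI+\varrho U$ is normal and nonsingular, and

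$$A^TA=I+t(A+A^T).$$

The choice $(a_1,a_2)=(-t/\varrho,\,t^2/\varrho^2)$ is admissible and gives $b^TAb=b^TA^2b=0$. These two moments are an invertible affine function of $(a_1,a_2)$. For small $\varepsilon\ne0$ we may therefore arrange that $b^TAb=\varepsilon$ and $b^TA^2b=2t\varepsilon$.

Put $f=(A-2tI)b$, so that $b^TAf=0$. As $\varepsilon\to0$, the identity for $A^TA$ gives

$$\|Ab\|\to1,\qquad\|f\|^2\to1+4t^2,\qquad f^TAf\to-t,\qquad\|Af\|^2\to1+2t^2.$$

The matrix $[b,f]^TA[b,f]$ is triangular with nonzero diagonal, so GMRES does not stagnate. The vector $Af$ is orthogonal to $v_1$ and $v_3$, hence parallel to $g_2$. Also, $v_2\mp b\to0$ for a suitable sign.

The maximum of $|y_2|/\|Az\|$ over $z\ne0$ is $\|A^{-T}g_2\|=\|A^{-1}g_2\|$. The constant in (3.2) must thus be at least

$$\|Av_2\|\frac{\|f\|}{\|Af\|}\longrightarrow\sqrt{\frac{1+4t^2}{1+2t^2}}.$$

Now let $t\to\infty$. ∎

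The quantity that matters for rounding errors is

$$S(y)=\sum_{j}|y_j|\,\|Av_j\|.$$

COROLLARY 3.3. *If $c_j\ge c$ for all $j<k$ and $z=V_ky$, then*

$$S(y)\le\frac{12k}{c}\big(\|Az\|+k\,d(A)\|z\|\big).$$

*Proof.* Apply (3.1) to the first $k-1$ terms. The last term is at most their sum plus $\|Az\|$. ∎

## 4. Rounding error analysis.

From now on, the symbols in Algorithm 1 denote computed quantities. We use the standard model [5]: each arithmetic operation and square root has relative error at most $u$, and there is no overflow or underflow. Rounding of $A$ and $b$ on input is allowed. The computed residual norms are

$$\hat\rho_0=1,\qquad\hat\rho_j=\eta_j|y^{(j)}_j|.$$

Fix $c\in(0,1]$. We write $a\lesssim a'$ if $a\le p(n)a'$ for a polynomial $p$. The symbol $O(a)$ denotes a quantity whose norm is at most $a$ times a polynomial in $n$ and $1/c$. These polynomials do not depend on $A$, $b$, or $u$. Let $C$ be a further polynomial in $n$ and $1/c$, large enough to dominate the finitely many that occur below. Throughout we assume $Cu\le1$.

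We call step $j$ *regular* if it is completed and

$$|\beta_j|\le\sqrt{1-c^2}\,\eta_j,\qquad\eta_j\ge Cu\|w_j\|. \tag{4.1}$$

In exact arithmetic the first condition means $\rho_j\le\sqrt{1-c^2}\,\rho_{j-1}$. Theorem 4.4(c) will show that failure of the second one signals convergence. If $\eta_k=0$ at the last step, we put $v_{k+1}=0$.

### 4.1. Some technical results.

LEMMA 4.1. *Suppose that $\sigma_{\min}(V_j)\ge c/4$, and let $P$ be the orthogonal projector onto the range of $V_j$. Then, at step $j$,*

$$\tilde h=V_j^+w_j+O(u\|w_j\|),\qquad\alpha=\|(I-P)w_j\|^2+O(u\|w_j\|^2), \tag{4.2}$$

$$\eta_jv_{j+1}=(I-P)w_j-\beta_jv_j+O\big(u(\|w_j\|+|\beta_j|)\big), \tag{4.3}$$

$$\eta_jw_j^Tv_{j+1}=O\big(u\|w_j\|(\|w_j\|+|\beta_j|)\big). \tag{4.4}$$

*Proof.* Normalization gives $\|v_i\|=1+O(u)$. For $i\le j$, put $G_i=V_i^TV_i\succeq(c^2/16)I$, $L_i=\tilde L_i^{-1}$, and $\Delta_i=L_iL_i^T-G_i$. Note that $\Delta_{i-1}$ is the leading submatrix of $\Delta_i$ and that $\Delta_1=O(u)$.

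Suppose that $\|\Delta_{i-1}\|\le c^2/64$. Then $\|L_{i-1}\|\lesssim1$ and $\|\tilde L_{i-1}\|\le5/c$, so the computed $\ell$ satisfies $L_{i-1}\ell=V_{i-1}^Tv_i+O(u)$. The matrix

$$\begin{bmatrix}L_{i-1}L_{i-1}^T&L_{i-1}\ell\\ \ell^TL_{i-1}^T&1\end{bmatrix}$$

is within $c^2/32$ of $G_i$. Its Schur complement $1-\ell^T\ell$ is therefore at least $c^2/32$. Hence the first formula for $\lambda$ is used, and $\lambda^2=1-\ell^T\ell+O(u)$.

The last row of $\tilde L_i$ is $[-\ell^T\tilde L_{i-1},1]/\lambda+O(u)$, so that of $L_i$ is $[\ell^T,\lambda]+O(u)$. It follows that the last row of $\Delta_i$ is $O(u)$, with a constant that does not involve the errors in earlier rows. By induction, $\Delta_j=O(u)$, and so $\tilde L_j^T\tilde L_j=G_j^{-1}+O(u)$.

The standard bounds for matrix-vector products now give (4.2) and (4.3). Finally,

$$\beta_jv_j^Tw_j=\alpha+O\big(u|\alpha|+u|\beta_j|\|w_j\|\big).$$

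Multiplying (4.3) by $w_j^T$ and using (4.2) gives (4.4). ∎

LEMMA 4.2. *Suppose that steps $1,\dots,k-1$ are regular, and put*

$$\varepsilon_1=u,\qquad\varepsilon_k=u\Big(1+\max_{j<k}\|w_j\|/\eta_j\Big).$$

*Then $k\le n$, $\sigma_{\min}(V_k)\ge c/4$, and $\eta_j\le2\|w_j\|/c$ for $j<k$. For every $y$, with $z=V_ky$,*

$$S(y)\le\frac{12k}{c}\big(\|Az\|+k\,d(A)\|z\|\big)+O(\varepsilon_k\|A\|\|z\|). \tag{4.5}$$

*Proof.* Note that $\varepsilon_k\le2/C$. Put $s_j=-\beta_j/\eta_j$ and $c_j=\sqrt{1-s_j^2}\ge c$. Suppose inductively that $\sigma_{\min}(V_j)\ge c/4$, where $j<k$. Dividing (4.3) by $\eta_j$ gives

$$v_{j+1}=s_jv_j+(I-P)w_j/\eta_j+O(\varepsilon_k).$$

The first two terms on the right are orthogonal. Thus both $\|(I-P)v_{j+1}\|$ and $\|(I-P)w_j\|/\eta_j$ equal $c_j+O(\varepsilon_k)$. In particular, $j<n$ and $\eta_j\le2\|w_j\|/c$.

Let $q_1=v_1/\|v_1\|$, and let $q_{j+1}$ be the normalization of $(I-P)v_{j+1}$. Then

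$$v_{j+1}=s_jv_j+c_jq_{j+1}+O(\varepsilon_k).$$

Define $\bar v_1,\bar v_2,\dots$ from these $q_j$ and $s_j$ by (2.1). Since $|s_j|\le1$, the local errors at most add up, and $\bar V_{j+1}=V_{j+1}+O(\varepsilon_k)$. By (2.3), $\sigma_{\min}(V_{j+1})\ge c/4$. This completes the induction.

The matrices $V_j$ and $\bar V_j$ have the same range $\mathcal K_j$. For $j<k$, (4.3) and (4.4) show that $w_j$ is within $O(\varepsilon_k\|A\|)$ of $\mathcal L_j=\mathcal K_{j+1}\cap\bar v_{j+1}^\perp$. The same is then true of $A\bar v_j$. Choose $f_j=O(\varepsilon_k\|A\|)$ with $A\bar v_j+f_j\in\mathcal L_j$, and set

$$\bar A=A+[f_1,\dots,f_{k-1}]\bar V_{k-1}^+=A+O(\varepsilon_k\|A\|).$$

Since the $\mathcal L_j$ are nested, $\bar A$ and $\bar V_k$ satisfy (2.1) and (2.2). Apply Corollary 3.3 to them. The relations $d(\bar A)\le d(A)+O(\varepsilon_k\|A\|)$ and $\|y\|\le4\|z\|/c$ give (4.5). ∎

LEMMA 4.3. *Suppose that steps $1,\dots,k-1$ are regular and that step $k$ produces $x_k$. With $y=y^{(k)}$, the gap $\Gamma_k=\big|\,\|b-Ax_k\|-\hat\rho_k\big|$ satisfies*

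$$\Gamma_k\lesssim u\Big(1+\hat\rho_k+\sum_{j\le k}|y_j|\big(\|\,|A||v_j|\,\|+\|w_j\|/c\big)\Big). \tag{4.6}$$

*Proof.* Let $h_j$ be column $j$ of the Hessenberg matrix. By (4.2), $\|\tilde h\|\le5\|w_j\|/c$. By (4.3), $|\beta_j|\le2(\eta_j+\|w_j\|)$. With Lemma 4.2 this gives

$$\|h_j\|\lesssim\|w_j\|/c\quad(j<k),\qquad\|h_k\|\lesssim\|w_k\|/c+\eta_k. \tag{4.7}$$

The errors in forming $w_j$ and $v_{j+1}$ give

$$\|Av_j-V_{j+1}h_j\|\lesssim u\big(\|\,|A||v_j|\,\|+\|h_j\|\big). \tag{4.8}$$

Givens reduction and back substitution are columnwise backward stable [5, Chapters 8 and 19]. That is, $(H_k+\Delta H)y=e_1+\Delta e$ with $\|\Delta He_j\|\lesssim u\|h_j\|$ and $\|\Delta e\|\lesssim u$. Hence

$$\|H_ky-e_1\|\lesssim u\Big(1+\sum_j|y_j|\|h_j\|\Big). \tag{4.9}$$

Finally, $\|b-v_1\|\lesssim u$, and $x_k=V_ky+\Delta x$ with $|\Delta x|\lesssim u|V_k||y|$ componentwise. Insert these estimates into

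$$b-Ax_k+\eta_ky_kv_{k+1}=(b-v_1)+V_k(e_1-H_ky)-(AV_k-V_{k+1}\underline H_k)y-A\Delta x.\qquad∎$$

### 4.2. The attainable accuracy.

THEOREM 4.4. *There are polynomials $p=p(n)$ and $C=C(n,1/c)$ with the following property. Suppose that $Cu\le1$, that steps $1,\dots,k-1$ are regular, and that step $k$ produces $x_k$. Put $\xi=\max_{j\le k}\|x_j\|$.*

*(a) We have $\Gamma_k\le p\,u\,\big(1+\hat\rho_k+c^{-2}\|A\|\|x_k\|\big)$.*

*(b) If, in addition, $Cu\kappa\le1$ and $1\ge\hat\rho_1\ge\dots\ge\hat\rho_k$, then for all $\gamma,\omega$ as in (1.1),*

$$\Gamma_k\le p\,u\,c^{-2}\big(\gamma+(\gamma\,d(A)+\omega)\,\xi\big).$$

*(c) If $\eta_k<Cu\|w_k\|$, then $\hat\rho_k\le p\,Cu\,c^{-1}\|A\|\|x_k\|$. Under the hypotheses of (b), we then also have $\hat\rho_k\le p\,Cu\,c^{-1}(1+d(A)\xi)$.*

*Proof.* For $i\le k$ we have $\|V_iy^{(i)}\|\le2\|x_i\|$, and so $\|y^{(i)}\|\le8\|x_i\|/c$. Part (a) follows from (4.6).

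For (b), the hypothesis $Cu\kappa\le1$ implies $\|w_j\|\le2\|Av_j\|$. Pad the vectors $y^{(i)}$ with zeros, put $y^{(0)}=0$, and let $S^*=\max_{i\le k}S(y^{(i)})$. We claim that

$$S^*\lesssim(1+d(A)\xi)/c. \tag{4.10}$$

The number $\varepsilon_k$ in (4.5) may be much larger than $u$. However, this happens only after a correspondingly large drop of the residual. To exploit this, we apply (4.5) to the increments.

Fix $i\le k$, and put $\delta=y^{(i)}-y^{(i-1)}$ and $z=V_i\delta$. Relations (4.7) and (4.9), used at steps $i-1$ and $i$, give

$$\|\underline H_i\delta\|\le2\hat\rho_{i-1}+O(u)(1+S^*).$$

By (4.7), (4.8), and $\eta_i|\delta_i|=\hat\rho_i\le1$,

$$\|Az\|\le\|V_{i+1}\underline H_i\delta\|+O(u)(\|A\|\|z\|+1).$$

Since $\|A\|\|z\|\le\kappa\|Az\|$, the term with $\|z\|$ can be absorbed on the left. Thus

$$\|Az\|\lesssim\hat\rho_{i-1}+O(u)(1+S^*).$$

For $j<i$, monotonicity gives $\hat\rho_{i-1}\le\eta_j|y^{(j)}_j|$. Consequently,

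$$\varepsilon_i\hat\rho_{i-1}\le u\Big(1+\max_{j<i}\|w_j\|\,|y^{(j)}_j|\Big)\le u(1+2S^*).$$

Together with $\varepsilon_i\le1$, this shows that

$$\varepsilon_i\|A\|\|z\|\le\kappa\,\varepsilon_i\|Az\|=O(u\kappa)(1+S^*).$$

Now (4.5), with $k$ replaced by $i$ and with $\|z\|\le4\xi$, yields

$$S(\delta)\lesssim(1+d(A)\xi)/c+O(u\kappa)(1+S^*).$$

Summing over the increments gives the same bound for $S^*$. The term $O(u\kappa)S^*$ can be absorbed because $Cu\kappa\le1$. This proves (4.10).

By (1.1), the sum in (4.6) is $\lesssim\gamma S^*+\omega\xi/c+S^*/c$. Part (b) follows from (4.10). For (c), use $\hat\rho_k\le Cu\|w_k\||y^{(k)}_k|$ together with either $\|y^{(k)}\|\le8\|x_k\|/c$ or (4.10). ∎

By Lemma 4.2, step $n$ cannot be regular. If the first irregular step produces an iterate and violates the second condition in (4.1), then (a) and (c) show that this iterate has normwise backward error $O(u)$. Part (b) goes beyond backward stability.

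COROLLARY 4.5. *Assume the hypotheses of Theorem 4.4(b). If $F$ is the off-diagonal part of $A$, then*

$$\Gamma_k\lesssim u\,c^{-2}\big(1+\|\,|F|\,\|\,\xi\big).$$

*If $A$ is normal, then*

$$\Gamma_k\lesssim u\,c^{-2}\,\|\,|A||A^{-1}|\,\|.$$

*Proof.* The matrix $A-F$ is diagonal. Hence $d(A)\le2\|F\|$, and (1.1) holds with $\gamma=1$ and $\omega=2\|\,|F|\,\|$. For the second bound, take $\gamma=\|\,|A||A^{-1}|\,\|$ and $\omega=0$. ∎

In [7], the largest advantage over reorthogonalized GMRES occurs for the matrix *Trefethen 500*. It has $\|A\|\approx3571$ but $\|\,|F|\,\|\le18$. Corollary 4.5 is consistent with this observation, although our constants are too crude to predict the measured values.

## 5. Examples and lower bounds.

In Lemma 5.1, Theorem 5.2, and Proposition 5.3, the arithmetic is binary with rounding to nearest. In a product $\mathrm{fl}(Qy)$, each multiplication and each addition is rounded separately, and the order of summation is arbitrary. These lower bounds concern the actual rounding errors, not worst cases of the model.

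LEMMA 5.1. *Let $m$ be an integer and $0<uM\le2^m$. A floating point sum of floating point numbers of modulus at least $M$ differs from $\pm2^m/3$ by at least $uM/6$.*

*Proof.* Let $2^l$ be the largest power of two not exceeding $uM$. Every term is an integer multiple of $2^l$, and so is every rounded partial sum. Since $l\le m$, the distance from $2^m/3$ to $2^l\mathbb Z$ is $2^l/3$. ∎

THEOREM 5.2. *Let $n\ge2$ and $1=\rho_0>\rho_1>\dots>\rho_{n-1}>0$. There is a constant $K$, depending only on these numbers, with the following property. Whenever $Ku\le\tau\le1/K$, there are a diagonal positive definite matrix $A$ and a unit vector $b$ with GMRES residual norms $\rho_j$ and with $1/(K\tau)\le\kappa\le K/\tau$, such that:*

*(a) Algorithm 1 produces $x_n$ with $\|b-Ax_n\|\le Ku$.*

*(b) If the columns of a floating point matrix $\hat Q$ are within $1/K$ of the $n$ Arnoldi vectors, then for every floating point vector $\hat y$,*

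$$\|b-A\,\mathrm{fl}(\hat Q\hat y)\|\ge u\kappa/K.$$

*Proof.* The letter $K_0$ denotes constants that depend only on the $\rho_j$, and $K$ is chosen last. Signs of basis vectors play no role and are ignored.

Define $V$ by (2.1) with $q_j=e_j$ and $s_j=\rho_j/\rho_{j-1}$. The columns of $V^{-T}$ are the vectors $g_j$ of (2.4) and $g_n=e_n/c_{n-1}$. Put

$$D=\operatorname{diag}(1,\dots,1,\tau),\qquad J_\tau=V^{-T}DV^{-1}.$$

This matrix is symmetric, tridiagonal, and unreduced, also for $\tau=0$. Its Arnoldi vectors with starting vector $e_1$ are the $e_j$. Since $J_\tau v_j=g_j$ for $j<n$, relation (2.2) holds. Hence $V$ is the optimal basis, and the GMRES residual norms are the $\rho_j$. For $\tau>0$, its condition number is within a factor $K_0$ of $1/\tau$.

Write $J_\tau=W\Lambda W^T$, with the largest eigenvalue first. The leading eigenvector of an unreduced symmetric tridiagonal matrix has no zero entry. By compactness in $\tau\in[0,1]$, all entries of $We_1$ have modulus at least $1/K_0$. Set $A=\theta\Lambda$ and $b=W^Te_1$. Choose $\theta\in[1,2)$ so that the first component of $x=A^{-1}b$ is $\pm2^m/3$ for an integer $m$. Then $2^m\ge1/K_0$.

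(a) In exact arithmetic, $v_j^TAv_j=\theta$ for $j<n$, and $H_n=\theta TD$ with $T=(V^TV)^{-1}$. The first $n-1$ steps consist of a fixed number of operations on bounded data, with divisors bounded away from zero uniformly in $\tau$. Their results, including $v_n$, therefore have errors at most $K_0u$. Hence these steps are regular with $c=\frac12\min_jc_j$, and $\hat\rho_1,\dots,\hat\rho_{n-1}$ decrease.

At step $n$ we have $w_n=\theta\tau W^Tg_n$ up to an error $K_0u$. Thus $\|w_n\|\le K_0\tau$, and the computed value of $v_n^Tw_n$ has modulus at least $\tau/2$. Lemma 4.1 applies with $P=I$ and gives $|\alpha|\le K_0u\tau^2$. It follows that $|\beta_n|+\eta_n\le K_0u\tau$.

The computed Hessenberg matrix is $\theta(T+E)D$ with $\|E\|\le K_0u/\tau$. By columnwise backward stability, the last solve succeeds and $|y^{(n)}_n|\le K_0/\tau$. Hence $\hat\rho_n\le K_0u$. Theorem 4.4(b), with $\gamma=1$ and $d(A)=\omega=0$, proves (a).

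(b) The Arnoldi matrix of $(A,b)$ is $W^T$, so the entries in its first row have modulus at least $1/K_0$. The coordinates of $x$ in this basis are

$$y^*=\theta^{-1}J_\tau^{-1}e_1=\theta^{-1}\Big(\sum_{j<n}\rho_{j-1}Ve_j+\frac{\rho_{n-1}}{\tau}Ve_n\Big).$$

The entries of $V$ are nonnegative and those of $Ve_n$ are positive. Thus every entry of $y^*$ lies between $1/(K_0\tau)$ and $K_0/\tau$.

Suppose that $\hat x=\mathrm{fl}(\hat Q\hat y)$ has residual norm less than $u\kappa/K$, which is at most $1/K$. Then $\|\hat x-x\|\le K_0/(K\tau)$. Since $\hat x=(W^T+E')\hat y$ with $\|E'\|\le K_0/K$, we obtain $\|\hat y-y^*\|\le K_0/(K\tau)$.

For large $K$, all the rounded products forming the first component of $\hat x$ therefore have modulus at least $1/(K_0\tau)$. By Lemma 5.1, this component has an error of at least $u/(K_0\tau)$. It is multiplied by the largest eigenvalue of $A$, so $\|b-A\hat x\|\ge u\kappa/K_0$. This is a contradiction for large $K$. ∎

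Part (b) allows any amount of reorthogonalization and any way of finding the coefficients. It even allows the correctly rounded Arnoldi basis. Since backward stable versions of GMRES reach a residual of order $u\kappa$, the lower bound has the largest possible order.

The next result shows that the departure from normality does limit the accuracy, even when the products with $A$ are accurate.

PROPOSITION 5.3. *There is an absolute constant $K$ with the following property. If $Ku\le\tau$ and $K\tau\le t\le1/K$, there is a system of order 2 with*

$$\rho_1=1/\sqrt2,\qquad\|\,|A||A^{-1}|\,\|\le2,\qquad d(A)\|x\|\le Kt/\tau,$$

*such that the basis computed by Algorithm 1 satisfies*

$$\|b-A\,\mathrm{fl}(V_2y)\|\ge ut/(K\tau)$$

*for every floating point vector $y$.*

*Proof.* Take $V$ and $J_\tau$ as above, with $n=2$ and $\rho_1=1/\sqrt2$. Put

$$A_0=J_\tau+t\,g_1g_2^T=V^{-T}RV^{-1},\qquad R=\begin{bmatrix}1&t\\0&\tau\end{bmatrix}.$$

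The optimal basis for $(A_0,e_1)$ is still $V$. Let $W$ contain the right singular vectors of $A_0$, the leading one first. Set $A=\theta W^TA_0W$ and $b=W^Te_1$, with $\theta\in[1,2)$. The columns of $A$ are orthogonal, so $\|\,|A||A^{-1}|\,\|\le2$. Moreover, $d(A)\le8t$ and $\|x\|\le K_0/\tau$.

For large $K$, both leading singular vectors of $A_0$ are close to $\pm g_1/\|g_1\|$, where $g_1=e_1-e_2$. Hence the first components of $b$ and of $x$ have moduli between $1/K_0$ and $K_0$. Choose $\theta$ so that the latter is $\pm2^m/3$.

The first step gives $V_2=W^TV$ up to signs and an error $K_0u$. Suppose that the residual norm is less than $ut/(K\tau)$, which is at most $1/K$. Multiplying the residual by $V^TW$ gives

$$\big\|\theta Ry-(1,\,1/\sqrt2)^T\big\|\le K_0\big(1/K+u\|y\|\big).$$

Since $\|R^{-1}\|\le K_0/\tau$, it follows that $u\|y\|\le K_0/K$. The second row then gives $|y_2|\ge1/(4\tau)$, and the first row gives $|y_1|\ge t/(K_0\tau)$.

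The first component of $\mathrm{fl}(V_2y)$ is a sum of two rounded products, and the first of them has modulus at least $t/(K_0\tau)$. The sum is bounded by $K_0$, because the residual is small and $A$ has orthogonal columns. The second product therefore has modulus at least $t/(K_0\tau)$ as well. Lemma 5.1 gives a residual norm of at least $ut/(K_0\tau)$, which is a contradiction. ∎

We finish with three examples concerning stagnation.

*Example 1.* The exponent of $c^{-2}$ cannot be lowered within the standard model. Let $A$ be diagonal, and suppose that GMRES takes $n\ge2$ steps without stagnation. Then $V_n^TAV_n$ is diagonal, and $Av_1=(b^TAb)g_1$. It follows that

$$h_{1,1}=\frac{b^TAb}{c_1^2},\qquad y^{(n)}_1=\frac1{b^TAb}.$$

Suppose that the only error is a relative change $u$ in $h_{1,1}$ during the last solve. Then $\hat\rho_n=0$, whereas the true residual norm is $u/c_1^2$ to first order in $u$.

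*Example 2.* When $c_1^2$ is of order $u$, the algorithm can fail outright. In IEEE double precision take $a=2^{-28}$ and

$$A=\begin{bmatrix}a&-1\\1&a\end{bmatrix},\qquad b=e_1.$$

Here $\kappa=1$ and $c_1\approx a$. Step 1 gives $h_{1,1}=\eta_1=1/a$ and $v_2=(-1,a)^T$. In step 2 we find $\ell=-1$, $\lambda=a$, $w_2=\ell_A=(-2a,-1)^T$, and $\alpha=0$. The computed matrix

$$H_2=\frac1a\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$$

is singular. Related exact examples for the Lanczos process appear in [10].

*Example 3.* Condition (4.1) concerns computed quantities, and rapid convergence of exact GMRES does not replace it. Take $A_0$ from Proposition 5.3 with $t=1$, $b=e_1$, and $u\ll\tau^2$. Suppose that the only error is a relative error $u$ in $w_2^Tw_2$. Then $\eta_2=|\beta_2|=u\|w_2\|^2/\tau$, so step 2 appears to stagnate. The residual norm of $x_2$ is of order $u/\tau^2$, that is, of order $u\kappa^2$.

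## 6. Conclusion.

For normal matrices, the optimal Q-OR basis remains almost as well conditioned after multiplication by $A$ and column scaling as it was before. When the computed process does not stagnate and $u\kappa$ is small, this property removes $\|A\|$ from the bound on the attainable accuracy. What remains is the departure from normality and the errors in the products with $A$. The resulting advantage over GMRES with a stored Arnoldi basis can be of order $\kappa$, for any strictly decreasing convergence curve. We have not optimized the polynomials $p$ and $C$, and we do not know whether the factor $j$ in (3.1) is necessary.
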